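# One, Two, Three, Many Pebbles: Mapping Directed Graphs When Moves Go Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

Bender, Fernández, Ron, Sahai and Vadhan proved that a robot with one pebble and a bound $n$ on the number of vertices can map any strongly connected, unlabeled directed graph in polynomial time. They asked what happens if the robot sometimes takes the wrong edge. We let each move go wrong independently with probability at most $\eta$, according to unknown probabilities that may depend on the vertex. The robot is randomized, knows $n$ and $\eta$, and has distinguishable pebbles.

We show: (1) If $\eta\le 1/(16n^2)$, one pebble maps every graph in polynomial time. (2) If $8/n\le\eta=O(\log n/n)$, exactly two pebbles are needed.

At higher rates some graphs cannot be traversed in polynomial time by any robot. There we allow the number of moves to be polynomial also in a known bound on the *blind diameter*, which measures how hard it is to get around with the map and no pebbles. (3) If $\omega(\log n/n)\le\eta\le 1/2-1/\mathrm{poly}(n)$, and in particular at every constant rate in $(0,1/2)$, exactly three pebbles are needed. (4) If $\eta=1/2$, finding even the underlying digraph takes $\Theta(n)$ pebbles. The algorithms for (3) and (4) plan their moves with an NP oracle. Between $1/(16n^2)$ and $8/n$ the answer is one or two, and we do not decide which.

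## 1 Introduction

A robot that draws a map must be able to tell when it has been somewhere before. Bender, Fernández, Ron, Sahai and Vadhan [5] showed that very little equipment is needed for this. Even if all vertices look alike and all edges are one-way, a single pebble and a bound on the size of the graph suffice.

Their algorithm needs every move to be carried out as ordered. They closed their paper by asking what can be done when the robot, with some probability, follows a different edge from the one it chose. We show that errors raise the number of pebbles needed, and we determine that number at every error rate from $8/n$ up to within an inverse polynomial of $1/2$, and at $1/2$ itself.

**The problem.** The unknown graph $G$ is strongly connected and has at most $n$ vertices. The $d$ edges leaving each vertex carry distinct labels. The robot requests a label, and with probability at most $\eta$ it follows another edge out of the same vertex. It is not told when this happens, and it cannot restart. It sees nothing except its own pebbles. It must output an exact copy of $G$ with high probability.

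Errors can put part of a graph out of reach of any robot. We therefore use the *blind diameter* $D$: a robot that has the map but sees nothing can get from any given vertex to any other, within $D$ moves, with probability at least $1/D$. This parameter is polynomial for every graph when $\eta=O(\log n/n)$. It is polynomial at every rate for graphs of logarithmic diameter, and for Eulerian graphs with uniform errors.

The table gives the number of pebbles that is necessary and sufficient for mapping in polynomially many moves.

| Error rate | Pebbles | Moves polynomial in |
|---|---|---|
| $\eta\le 1/(16n^2)$ | 1 | $n,d$ |
| $8/n\le\eta=O(\log n/n)$ | 2 | $n,d$ |
| $\omega(\log n/n)\le\eta\le 1/2-1/\mathrm{poly}(n)$ | 3 | $n,d,D$ |
| $\eta=1/2$ | $\Theta(n)$ | $n,d,D$ |

In the last two rows the robot knows a bound on $D$. In the last row the edge labels may be undetectable, so we ask only which pairs of vertices are joined.

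The three transitions are of different kinds.

- At rate $8/n$, one pebble fails however long the robot walks.
- Two pebbles succeed at every $\eta<1/2$, but their worst-case cost is $(1-2\eta)^{-\Theta(n)}$, up to polynomial factors. The third pebble removes this exponential.
- At rate $1/2$, no sublinear number of pebbles succeeds, again however long the robot walks.

**Intuition.** Picture a long ladder closed into a ring, with or without a Möbius twist. An error moves the robot to the other rail, so the robot forgets its rail after about $1/\eta$ moves.

Two pebbles on neighboring rungs let it check one step by repeating that step many times. By leapfrogging them, it can follow a rail as far as it likes. But after a full circuit it has nothing to compare against. For that it needs a third pebble, left at the start.

**Tours.** All this assumes that the robot can find its pebbles again, which is the main difficulty in a directed graph. The algorithm of [5] repeats a deterministic procedure until it is trapped in a cycle, where dropping the pebble is safe. With errors there is no such cycle, and the walk may take exponentially long to mix.

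We use a counting fact instead. In any long walk, few moments are among the last visits to their vertex. So a pebble dropped at a random moment will almost certainly be seen many times. By recording *how it arrives* at the pebble, the robot learns ratios determined by the true stationary distribution, even though the walk has not mixed. From these ratios it builds a *tour*, a random walk that reaches every vertex from every other in polynomial time. Once it has a tour, no pebble can be lost.

**Related work.** Mapping with a pebble goes back to Dudek, Jenkin, Milios and Wilkes [10] for undirected graphs, and mapping with two robots to Bender and Slonim [6] for directed graphs. These works assume exact moves, as do the later pebble algorithms in [9, 12]. The algorithm of [5] makes $O(n^8d^2)$ moves, so it tolerates errors that are too rare to occur in a run of that length.

The closest work on wrong moves is by Basye, Dean and Vitter [3, 4]. Their graphs are undirected and contain recognizable landmarks. The time in [3] is exponential in the distance to a landmark. The robot there also needs either exact entry labels or a better-than-even guess about whether a traversal went right. Dean et al. [8] allow noisy observations with exact moves. We know of no earlier algorithm for unlabeled directed graphs that withstands wrong moves.

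Partially observable environments can be learned when episodes restart and hidden states are revealed afterwards [13]. Hidden Markov models can be learned from conditional samples [11, 15]. Our robot has neither resource. Section 4.3 does follow [11, 15] in representing words as bounded combinations of a few others, and it measures progress by a determinant as in [2].

We borrow four further tools: inverting noise by signed sampling, as in [17]; the Markov chain tree theorem [1]; the percolation view of noise, as in [16]; and the graphs of Cai, Fürer and Immerman [7].

## 2 Preliminaries

Let $V$ be the vertex set, with $|V|\le n$ and $n\ge2$, and let $\Sigma$ be the set of $d$ labels. For a word $w\in\Sigma^*$, write $vw$ for the vertex reached from $v$ by following $w$ without errors.

Each vertex $v$ has an unknown stochastic matrix $Q_v$ with $Q_v(\sigma,\sigma)\ge1-\eta$, where $\eta\le1/2$. If the robot at $v$ requests $\sigma$, it follows the edge labeled $\tau$ with probability $Q_v(\sigma,\tau)$, independently of the past. Let $P_w(u,v)$ be the probability that requesting $w$ from $u$ leads to $v$. Vectors are rows, and $e_v$ is the unit vector at $v$.

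Pebbles are distinguishable. Dropping, seeing and picking them up are free of error. The robot *maps* $G$ if it outputs a graph isomorphic to $G$ with labels preserved.

The robot knows $n$, $d$ and $\eta$. When a bound mentions $\Delta$ or $D$, the robot knows that number too. Here $\Delta\in[1,n]$ is a bound on the diameter, and one may always take $\Delta=n$. The number $D$ is an integer such that for all $u,v$, some word $w$ of length at most $D$ has $P_w(u,v)\ge1/D$.

**Rounds and tours.** Let $C\supseteq\Sigma$ be a finite set of words. In a *round*, the robot requests a uniformly random word of $C$. Rounds form an irreducible Markov chain with matrix
$$K=\frac1{|C|}\sum_{w\in C}P_w .$$
The *hitting time* of $C$ is the largest expected number of rounds needed to get from one vertex to another. We call $C$ an *$H$-tour* if its hitting time, its size and the lengths of its words are all at most the integer $H$.

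**Lemma 1.** *Let $\mu$ be a probability vector whose entries are all at least $p>0$. If $\|\mu K-\mu\|_1\le p/(4n|C|)$, then the hitting time of $C$ is at most $8n|C|/p$.*

**Proof.** Fix $v$. Let $h(x)$ be the expected number of rounds from $x$ to $v$, and let $h^*=\max h$. Then $h(v)=0$, and $h-Kh=1$ at all other vertices. Hence
$$\sum_{x,y}\mu(x)K(x,y)\,(h(x)-h(y))^2=\sum_y(\mu K-\mu)(y)\,h(y)^2+2\sum_x\mu(x)h(x)\le\frac{p\,{h^*}^2}{4n|C|}+2h^*.$$
Take a simple path in $G$ from a maximizer of $h$ to $v$. Each of its edges has $\mu(x)K(x,y)\ge p/(2|C|)$. By Cauchy–Schwarz, the left side is at least $p\,{h^*}^2/(2n|C|)$. Comparing the two bounds proves the lemma. ∎

**The blind diameter.** Shortest paths show that we may take $D=\max\{n,\lceil(1-\eta)^{-\Delta}\rceil\}$. If all indegrees are $d$ and all $Q_v$ are doubly stochastic, Lemma 1 applies with $C=\Sigma$ and $\mu$ uniform. In that case we may take $D=O(n^2d)$.

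Some such parameter is unavoidable. Consider a path on $n$ vertices in which every wrong edge leads back to the start, with error probability exactly $\eta$. An attempt to reach the end succeeds with probability at most $(1-\eta)^{n-1}$, whatever the robot knows or carries. So $\log n/n$ is the largest order of error rate at which all graphs can be mapped in polynomial time.

Nor can $D$ be replaced by the travel time of a robot that sees its position. Put $R$ gates in series. At gate $i$, label $\sigma\in\{0,1\}$ leads to a vertex $(i,\sigma)$, with error probability $\eta$. From $(i,z)$, label $z$ leads to the next gate and the other label leads to the start, without error. A robot that sees its position crosses in $2R$ moves. For a robot with $k$ pebbles, each attempt succeeds with probability at most $(1-\eta)^{R-k}$.

## 3 Learning with a Tour

In this section we assume that the robot is given an $H$-tour. Section 4 removes the assumption. A tour provides two operations.

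- The robot can *go to* a dropped pebble, by performing rounds until one ends there. This takes more than $2Hk$ rounds with probability at most $2^{-k}$.
- The robot can *scatter* a pebble, by carrying it for a uniformly random number of rounds in $\{0,\dots,2H\}$ and dropping it. Every vertex receives the pebble with probability at least $1/(4H+2)$.

Our algorithms make polynomially many searches and tests, and each test averages independent trials. By Hoeffding's inequality and a union bound, polynomially many repetitions ensure that, except with probability $\delta$, all tests are right and all searches end on time. We take this for granted below. Throughout, $\kappa=1-2\eta$.

### 3.1 Three Pebbles

Call the pebbles the *anchor*, the *marker* and the *probe*. Suppose that the marker lies at $x$ and that $\eta<1/2$. The robot can move the marker to exactly $x\sigma$, as follows.

1. Go to the marker, request $\sigma$, and drop the probe at the vertex $y$ reached.
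2. Estimate $P_\sigma(x,y)$ by repeatedly going to the marker, requesting $\sigma$ and looking for the probe.
3. If the estimate is at most $1/2$, fetch the probe and start again. Otherwise fetch the marker, put it beside the probe, and pick up the probe.

The estimated probability is at least $1-\eta$ if $y=x\sigma$, and at most $\eta$ otherwise. So Step 2 is a test with gap $\kappa$, and each attempt succeeds with probability at least $1/2$.

The marker can now play the part of an error-free robot, with the anchor as its pebble. By Theorem 1 of [5], an error-free robot that has one pebble and knows $n$ maps $G$ deterministically, with $O(n^8d^2)$ moves and polynomial computation. Simulating it gives the following.

**Lemma 2.** *If $\eta<1/2$, a robot with an $H$-tour and three pebbles maps $G$ with probability $1-\delta$ in time $\mathrm{poly}(n,d,H,1/\kappa,1/\delta)$.*

### 3.2 Two Pebbles

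Now there is no probe, and the anchor stays at a fixed vertex $a$. The robot builds a breadth-first tree from $a$. It cannot reliably walk to a tree vertex $x$. Instead it simulates a start at $x$ by a signed combination of walks from $a$.

**Undoing one move.** Let $y_1,\dots,y_s$ be the distinct out-neighbors of a vertex $x$. Choose labels $\sigma_i$ with $x\sigma_i=y_i$, and put $M_x(i,j)=P_{\sigma_i}(x,y_j)$. Wrong moves follow edges, so $M_x$ is stochastic. Its diagonal entries are at least $1-\eta$, so $\|bM_x\|_1\ge\kappa\|b\|_1$ for every vector $b$.

Put $\epsilon=\kappa^{\Delta+1}/(16n)$ and $\lambda=1/(\kappa-\epsilon)$. Suppose that the robot has an estimate $\hat M_x$ whose rows are correct to within $\epsilon$ in $\ell_1$. Then $\hat M_x$ is invertible, and the solution of $b\hat M_x=e_j$ has $\|b\|_1\le\lambda$. The matrix $R=\sum_ib_iP_{\sigma_i}$ expands $\ell_1$ norms by a factor of at most $\lambda$. It also satisfies
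$$\|e_xR-e_{y_j}\|_1=\|b(M_x-\hat M_x)\|_1\le\epsilon\lambda .$$

**Recognizing a vertex.** Let $x$ be a tree vertex of depth $k\le\Delta$, and suppose that the estimates for its proper ancestors are known. Let $R_1,\dots,R_k$ be the matrices above for the edges of the tree path to $x$. Since $\epsilon/\kappa\le1/(16n)$, we have $\lambda^k\le2\kappa^{-\Delta}$. Telescoping gives
$$\|e_aR_1\cdots R_k-e_x\|_1\le k\epsilon\lambda^k\le\kappa/8. \tag{1}$$

Suppose that the marker lies at an unknown vertex $y$, and fix a label $\sigma$. For each $R_j$, the robot draws a label with probability proportional to the absolute value of its coefficient. It goes to the anchor and requests these $k$ labels, followed by $\sigma$. If it then sees the marker, it records the product of the signs of the chosen coefficients times the product of the $k$ norms $\|b\|_1$. Otherwise it records $0$.

The record has mean $(e_aR_1\cdots R_kP_\sigma)(y)$ and absolute value at most $2\kappa^{-\Delta}$. By (1), averaging gives $P_\sigma(x,y)$ to within $\kappa/4$. This decides whether $y=x\sigma$. Call the procedure **test**$(x,\sigma)$.

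Every tree vertex other than $a$ is recognized by the test for its parent edge. The vertex $a$ is recognized by the anchor.

**The algorithm.** Process the tree vertices $x$ in breadth-first order.

1. For each $\sigma$, scatter the marker until **test**$(x,\sigma)$ accepts. Then check whether the marker is at a vertex already in the tree. If it is not, add $x\sigma$ as a child of $x$. In both cases record the edge.
2. Estimate $M_x$. To draw one sample from row $i$, scatter the marker until it is recognized to be at $x$. Carry it through one request of $\sigma_i$, drop it, and identify its position with the procedures **test**$(x,\sigma_j)$.

The tests return exact answers, so the samples in Step 2 are unbiased. Estimation errors at earlier levels therefore do not affect the accuracy of $\hat M_x$. We have shown:

**Lemma 3.** *If $\eta<1/2$, a robot with an $H$-tour and two pebbles maps $G$ with probability $1-\delta$ in time $\mathrm{poly}(n,d,H,\kappa^{-\Delta},1/\delta)$.*

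### 3.3 One Pebble

Assume that $\eta\le1/(16n^2)$. Any $4n^2$ moves are then free of error with probability at least $3/4$. So with the pebble at $x$, the robot can test whether $xw=x$, for any word of length at most $4n^2$.

The robot keeps a set $U$ of words of length less than $n$. Initially $U$ contains only the empty word. Say that $v$ is *linked to* $x$ if $vw=x$ for some $w\in U$. With the pebble at $x$, the robot can test whether $xq$ is linked to $x$. An *exit* at $x$ is a word $q\in U\Sigma$ such that $xq$ is not linked to $x$. A *hub* is a vertex that is linked to and from every vertex.

Suppose that the pebble is at $x$, and that the robot finds words $q,p$ such that $xqp=x$ but $xq$ is not linked to $x$. It deletes subwords from $p$ for as long as the equation can be preserved. The remaining word traces a path with no repeated vertex, so it has length less than $n$. The robot adds this word to $U$.

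We call this an *addition*. Each addition creates a new linked pair, so there are at most $n^2$ of them.

**Creating a hub.** In one trial, the robot scatters the pebble to a vertex $x_0$ and does the following.

1. It looks for $q\in U$ and $p\in U\Sigma$ that permit an addition at $x_0$.
2. If there are none, then for $j=1,\dots,n$ it chooses an exit $q_j$ at $x_{j-1}$, stopping if there is no exit. It carries the pebble along $q_j$ to a vertex $x_j$. There it checks whether $q=q_i$ and $p=q_{i+1}\cdots q_j$ permit an addition, for some $i\le j$.

The trial ends at its first addition. Additions are verified where the pebble actually lies, so errors in carrying cannot make them invalid.

We claim that if there is no hub, a trial makes an addition with probability at least $1/(4H+2)$. This is immediate if Step 1 would succeed at some vertex. So suppose that it fails at every vertex.

Then every vertex has an exit. To see this, suppose that $x$ has none, and let $y=xw\sigma$ with $w\in U$. Since $w\sigma$ is not an exit, $yq=x$ for some $q\in U$. Thus $yq(w\sigma)=y$. As Step 1 fails at $y$, the vertex $x=yq$ is linked to $y$. So the set $\{xw:w\in U\}$ is closed under all labels, and it equals $V$. Every vertex now has the form $xw\sigma$, and is therefore linked to $x$. This makes $x$ a hub, a contradiction.

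With probability at least $3/4$, the at most $n^2$ carrying moves of Step 2 are free of error. Unless an addition occurs earlier, two of $x_0,\dots,x_n$ coincide, say $x_{i-1}=x_j$. The check at $x_j$ then succeeds. This proves the claim.

After polynomially many trials there is a hub, with high probability. The set $Z=UU$ then contains a word of length less than $2n$ from every vertex to every other.

**Drawing the map.** With the pebble at $x$, the robot sorts the words of $Z\cup Z\Sigma$ into classes according to their endpoint from $x$. While some $q\in Z$ is unclassified, it does the following.

1. It finds $p\in Z$ with $xqp=x$.
2. It carries the pebble along $q$ to a vertex $y$. The class of $q$ consists of the words $q'$ with $ypq'=y$.
3. It carries the pebble back along $p$.

The run is cut off after $n$ classes, so it has at most $4n^2$ carrying moves. With probability at least $3/4$ none of them goes wrong. In that case the classes form a copy of $G$, with an edge labeled $\sigma$ from the class of $q$ to the class of $q\sigma$.

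The robot performs $O(\log(1/\delta))$ runs and outputs the majority isomorphism type. Isomorphism is easy to test, because the image of one vertex determines the rest.

**Lemma 4.** *If $\eta\le1/(16n^2)$, a robot with an $H$-tour and one pebble maps $G$ with probability $1-\delta$ in time $\mathrm{poly}(n,d,H,1/\delta)$.*

## 4 Finding a Tour with One Pebble

Section 4.1 describes the only experiment that the robot performs. Sections 4.2 and 4.3 give two ways to use it. The first needs only polynomial computation and suits low error rates or small diameters. The second works whenever $D$ is polynomial.

### 4.1 Surveys

Fix a set $C\supseteq\Sigma$ with $|C|\le B$. Let $\pi$ be the stationary distribution of $K$, and define
$$r(w,y)=\frac{(\pi P_w)(y)}{\pi(y)}\qquad(w\in C,\ y\in V).$$

Consider an *excursion*, that is, the rounds from $y$ until a round next ends at $y$. The expected number of these rounds that begin at $u$ is $\pi(u)/\pi(y)$ (see [14, Section 1.5]). Summing over $u$, the last round of the excursion uses $w$ with probability $r(w,y)/|C|$. In particular, $0\le r(w,y)\le B$, and the average of $r(w,y)$ over $w\in C$ is $1$.

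A *survey* with parameter $\theta<1/2$ consists of $m=\lceil\theta^{-3/2}\rceil$ blocks of $L$ rounds each. In block $i$, the robot drops the pebble at the start of a uniformly random round, at a vertex $y_i$. It observes the next $N$ excursions from $y_i$ and then picks up the pebble. It sets $\hat r_i(w)$ to $|C|$ times the fraction of these excursions whose last round used $w$. The pebble never influences which words are requested.

**Lemma 5.** *There are $N,L=\mathrm{poly}(n,B,1/\theta)$ for which the following holds with probability at least $1-6n\sqrt\theta$, from any starting vertex. The robot recovers the pebble in every block, and there is a probability vector $\mu$ such that:*

*(a) every $y$ with $\mu(y)\ge\theta$ is one of the $y_i$, and $\mu(y_i)\ge\theta^2$ for all $i$;*

*(b) $|\hat r_i(w)-r(w,y_i)|\le\theta^4$ for all $i$ and all $w\in C$;*

*(c) $|(\mu P_w)(y)-\mu(y)\,r(w,y)|\le\theta^4$ for all $y$ and all $w\in C$.*

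**Proof.** For the analysis, let the chain $X_0,X_1,\dots$ run forever. Put $T=mL$, and let $\mu$ be the empirical distribution of $X_0,\dots,X_{T-1}$.

Given the walk, the $y_i$ are independent, and their distributions average to $\mu$. A vertex with $\mu(y)\ge\theta$ is therefore missed with probability at most $e^{-m\theta}\le\sqrt\theta$. The probability that some $y_i$ has $\mu(y_i)<\theta^2$ is at most $mn\theta^2\le2n\sqrt\theta$. So (a) fails with probability at most $3n\sqrt\theta$.

The drop times are independent of the walk. Given $y_i$, the excursions that follow the drop are independent and identically distributed. By Hoeffding's inequality, a polynomial $N$ makes (b) fail with probability at most $\sqrt\theta$.

The pebble is recovered within its block unless it is dropped at one of the last $N$ visits to its vertex in that block. There are at most $nN$ such times. Thus $L\ge mnN/\sqrt\theta$ makes the probability of any loss at most $\sqrt\theta$.

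For (c), let $F$ count the rounds among the first $T$ that use $w$ and end at $y$. We estimate $F$ in two ways.

- Azuma's inequality compares $F$ with $T(\mu P_w)(y)/|C|$.
- There are $T\mu(y)\pm1$ arrivals at $y$, and all but the first complete an excursion. Hoeffding's inequality, with a union bound over the possible numbers of arrivals, compares $F$ with $T\mu(y)r(w,y)/|C|$.

Except with probability $\sqrt\theta$, both deviations are $O\big(\sqrt{T\log(nBT/\theta)}\big)$ for all $w$ and $y$. Multiplying by $|C|/T$ gives (c) when $L$ is a large enough polynomial. ∎

Call a survey *accurate* if the conclusion of Lemma 5 holds. Say that $y$ is *$\alpha$-covered* if $(\mu P_w)(y)\ge\alpha$ for some $w\in C$.

**Lemma 6.** *Suppose that a survey is accurate, that $\theta\le\alpha/(8n^2B^2)$, and that every vertex is $\alpha$-covered. Then the hitting time of $C$ is at most $16nB^2/\alpha$.*

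**Proof.** By (c) and $r\le B$, every entry of $\mu$ is at least $p=\alpha/(2B)$. Averaging (c) over $w$ gives $\|\mu K-\mu\|_1\le n\theta^4\le p/(4nB)$. Apply Lemma 1. ∎

Both algorithms below keep a set $W$, which initially contains only the empty word. In each *phase* they survey $C=W\cup W\Sigma$. They then either enlarge $W$ or stop and output $C$. Each algorithm specifies a target $\alpha$, a limit $J$ on the number of phases, and a resulting bound $B$ on $|C|$. Both use
$$\theta=\min\left\{\frac{\alpha}{8n^2B^2},\ \Big(\frac{\delta}{6nJ}\Big)^2\right\}.$$
All surveys are then accurate with probability at least $1-\delta$, and we assume that they are. For each algorithm we must show that it stops within $J$ phases, and that every vertex is $\alpha$-covered when it does.

### 4.2 Keeping the Best Words

Let $\alpha=(1-\eta)^\Delta/(10n)$ and $B=(d+1)(J+1)$.

**The algorithm.** Look for an index $i$ and a word $c\in C$ of length at most $\Delta$ such that
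$$\hat r_i(c)>(1+1/n)\,\hat r_i(w)\quad\text{for all }w\in W\text{ with }|w|\le|c|.$$
If there is such a word, add it to $W$. Otherwise stop.

For $0\le j\le\Delta$, let $\rho_j(y)=\max\{r(w,y):w\in W,\ |w|\le j\}$. The empty word gives $\rho_j(y)\ge1$. Since $\theta^4\le1/(8n)$, property (b) has two consequences. A word $c$ that is added satisfies
$$r(c,y_i)\ge\big(1+\tfrac1{2n}\big)\,\rho_{|c|}(y_i). \tag{2}$$
When the algorithm stops, every $i$ and every $c\in C$ of length at most $\Delta$ satisfy
$$r(c,y_i)\le\big(1+\tfrac2n\big)\,\rho_{|c|}(y_i). \tag{3}$$

**Termination.** Adding a word changes $\pi$, which could undo earlier gains. The remedy is to use an unnormalized version of $\pi$.

Let $A=\sum_{w\in C}P_w$. Let $\tau(y)$ be the sum, over all spanning trees directed toward $y$, of the product of the entries of $A$ on the tree's edges. The Markov chain tree theorem [1] states that $\pi$ is proportional to $\tau$. So
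$$\Phi_j(y):=\tau(y)\rho_j(y)=\max_{w\in W,\ |w|\le j}\ \sum_u\tau(u)P_w(u,y).$$

As $W$ grows, no entry of $A$ decreases. Hence no $\tau(u)$ decreases, and no $\Phi_j(y)$ decreases. By (2), each added word multiplies some $\Phi_j(y)$ by at least $1+1/(2n)$.

The graph $G$ contains a spanning tree directed toward $y$, and $A\ge1/2$ on the edges of $G$. The rows of $A$ sum to at most $B$. Therefore $2^{-n}\le\Phi_j(y)\le nB^n$. There are at most $2n^2$ pairs $(j,y)$, so at most $O(n^4\log B)$ words are added. Some $J=O(n^4\log(nd))$ exceeds this number.

**Coverage.** Consider the last survey. Choose $v_0$ with $\mu(v_0)\ge1/n$, and let $v_0,\dots,v_k$ be a shortest path to an arbitrary vertex. Put
$$a_j=\max\{(\mu P_w)(v_j):w\in W,\ |w|\le j\}.$$
We show by induction that
$$a_j\ge\frac1n\Big(\frac{1-\eta}{1+2/n}\Big)^j-2j\theta .$$
For $j\le\Delta$, the right side is at least $(1-\eta)^\Delta/(e^2n)-2n\theta\ge\alpha$. So the induction proves that $v_k$ is $\alpha$-covered.

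The case $j=0$ holds by the choice of $v_0$. Let $w$ attain $a_j$, and let $v_j\sigma=v_{j+1}$. Then
$$(\mu P_{w\sigma})(v_{j+1})\ge(1-\eta)a_j\ge\alpha/2\ge(B+1)\theta .$$
By (c), $\mu(v_{j+1})\ge\theta$. By (a), $v_{j+1}$ is one of the $y_i$. Now (3) and two applications of (c) give
$$a_{j+1}\ge\frac{(1-\eta)\,a_j}{1+2/n}-2\theta,$$
which completes the induction. With Lemma 6, we obtain:

**Lemma 7.** *With probability $1-\delta$, a robot with one pebble finds an $H$-tour and keeps its pebble. Its moves, its computation and $H$ are all bounded by $\mathrm{poly}(n,d,(1-\eta)^{-\Delta},1/\delta)$.*

### 4.3 Spanning All Words

At a constant error rate, following a shortest path may be hopeless even though some other word works. The robot must then predict the effect of words that it has never tried.

Let $B=(d+1)(1+JD)$ and $\alpha=1/(2nDB)$. We use formal real combinations $z=\sum_wz_w\,w$ of words. We extend $P_z$, $r(z,y)$, $\hat r_i(z)$ and concatenation linearly.

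Let $z$ be supported on $C$, with $\|z\|_1\le2B$. A survey approximately tests whether $P_z$ vanishes, in the following sense.

**(I)** *If all entries of $P_z$ have absolute value at most $2n\theta^4$, then $|\hat r_i(z)|\le\theta$ for all $i$.*

Indeed, (c) gives $\mu(y_i)|r(z,y_i)|\le(2n+2B)\theta^4$. By (a) and (b), $|\hat r_i(z)|\le(2n+2B)\theta^2+2B\theta^4\le\theta$.

**(II)** *If $|\hat r_i(z)|\le\theta$ for all $i$, then $\|\mu P_z\|_1\le3nB^2\theta$.*

Indeed, if $y$ is one of the $y_i$, then (b) and (c) give $|(\mu P_z)(y)|\le\theta+4B\theta^4$. Otherwise $\mu(y)<\theta$ and $|r(z,y)|\le2B^2$, so $|(\mu P_z)(y)|\le2B^2\theta+2B\theta^4$.

A *chain* for a word $u=\sigma_1\cdots\sigma_\ell$ is a sequence $c_0,\dots,c_\ell$ of combinations of words of $W$, with coefficients in $[-1,1]$. We require that $c_0$ be the empty word and that
$$|\hat r_i(c_{j-1}\sigma_j-c_j)|\le\theta\quad\text{for all }i\text{ and all }1\le j\le\ell .$$
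Whether $u$ has a chain is a linear feasibility problem. We choose all the $c_j$ together because choosing them one at a time can double the error at each step, a difficulty discussed in [15].

**The algorithm.** If some word of length at most $D$ has no chain, add all prefixes of one such word to $W$. Otherwise stop. Finding such a word is an NP search problem.

**Termination.** Call a word $u$ *spanned* if some combination $c$ of $W$, with coefficients in $[-1,1]$, has $\|P_u-P_c\|_F\le\theta^4$ in the Frobenius norm.

Suppose that every prefix $u_j$ of $u$ is spanned, by $c_j$ say, where $c_0$ is the empty word. For $z=c_{j-1}\sigma_j-c_j$ we have
$$P_z=(P_{c_{j-1}}-P_{u_{j-1}})P_{\sigma_j}-(P_{c_j}-P_{u_j}).$$
The entries of this matrix have absolute value at most $2n\theta^4$. By (I), the $c_j$ form a chain for $u$. Hence every phase that does not stop adds a word that is not spanned.

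View each $P_w$ as a vector $p_w$ of dimension at most $n^2$, and put
$$\Lambda=\theta^8I+\sum_{w\in W}p_w^{\top}p_w .$$
Suppose that $p_u\Lambda^{-1}p_u^\top\le1$. Set $x=p_u\Lambda^{-1}$ and $c_w=\langle x,p_w\rangle$. Then
$$p_u-\sum_wc_wp_w=\theta^8x\qquad\text{and}\qquad\sum_wc_w^2+\theta^8\|x\|_2^2=x\Lambda x^\top\le1,$$
so $u$ is spanned. Therefore adding a word that is not spanned multiplies $\det\Lambda$ by $1+p_u\Lambda^{-1}p_u^\top>2$. Adding further words does not decrease it.

Since $\|p_w\|_2^2\le n$, at most $n^2\log_2(1+nB/\theta^8)$ phases enlarge $W$. This bound is logarithmic in $J$, so some $J=O(n^2\log(ndD/\delta))$ exceeds it.

**Coverage.** Consider the last survey and any vertex $y$. Choose $x$ with $\mu(x)\ge1/n$. Choose $u$ of length $\ell\le D$ with $P_u(x,y)\ge1/D$, and take a chain for $u$.

Stochastic matrices do not expand $\ell_1$ norms. So (II) and telescoping give
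$$\|\mu P_u-\mu P_{c_\ell}\|_1\le3nDB^2\theta\le\frac1{2nD}.$$
Hence $(\mu P_{c_\ell})(y)\ge1/(2nD)$. The combination $c_\ell$ has at most $B$ terms, each with coefficient at most $1$. So some $w\in W$ has $(\mu P_w)(y)\ge\alpha$. With Lemma 6, we obtain:

**Lemma 8.** *With probability $1-\delta$, a robot with one pebble finds an $H$-tour and keeps its pebble. Its moves and $H$ are bounded by $\mathrm{poly}(n,d,D,1/\delta)$. So is its computation, given an NP oracle.*

### 4.4 The Mapping Algorithms

The *underlying digraph* of $G$ records which ordered pairs of vertices are joined by an edge.

**Theorem 1.** *A randomized robot can do each of the following with probability at least $1-\delta$.*

1. *If $\eta\le1/(16n^2)$, it maps $G$ with one pebble in $\mathrm{poly}(n,d,1/\delta)$ moves.*
2. *If $\eta<1/2$, it maps $G$ with two pebbles in $\mathrm{poly}(n,d,(1-2\eta)^{-\Delta},1/\delta)$ moves.*
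3. *If $\eta<1/2$, it maps $G$ with three pebbles in $\mathrm{poly}(n,d,D,1/(1-2\eta),1/\delta)$ moves.*
4. *If $\eta\le1/2$, it finds the underlying digraph of $G$ with $n$ pebbles in $\mathrm{poly}(n,d,D,1/\delta)$ moves.*

*Computation obeys the same bounds, with an NP oracle in parts 3 and 4.*

**Proof.** Parts 1 and 2 combine Lemma 7 with Lemmas 4 and 3, respectively. Part 3 combines Lemma 8 with Lemma 2.

For part 4, find a tour by Lemma 8. Follow it until, with high probability, every vertex has been visited, leaving a pebble at each unmarked vertex. Then request each label $O(\log(nd/\delta))$ times from each vertex. With high probability, the transitions observed are exactly the edges. ∎

The proofs of parts 1 and 3 use only the inequality $P_\sigma(v,v\sigma)\ge1-\eta$. They remain valid if a wrong move may lead to any vertex at all.

The repeated-squaring argument of [5] also carries over.

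**Corollary 9.** *Suppose that the robot knows $d$ and $\eta<1/2$, but neither $n$ nor $D$. Then $O(\log\log(nD))$ pebbles suffice to map $G$ with probability $1-\delta$, in $\mathrm{poly}(n,d,D,1/(1-2\eta),1/\delta)$ moves.*

**Proof.** In stage $j\ge1$, guess $2^{2^j}$ for both $n$ and $D$. Run the algorithm of part 3 with three new pebbles, until it outputs a map or reaches its move bound. Old pebbles are ignored.

The tests of Section 3.1 are valid even if the supposed tour is useless, in which case they may simply fail to finish. Repeat them enough times that stage $j$ reaches a wrong decision with probability at most $\delta2^{-j-1}$. A complete map produced by the simulated algorithm is correct even under a wrong size bound [5, proof of Theorem 2]. So the probability of a wrong output is at most $\delta/2$.

The first valid guess is at most $(nD)^2$, and we run that stage with success probability $1-\delta/2$. ∎

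## 5 Learning with Too Few Pebbles

The following bounds hold for randomized robots with unlimited computation that must succeed with probability $2/3$. The hard graphs have $d\le3$ and $D=O(n^2)$. In each of them, the matrix $Q_v$ is the same at all vertices.

**Theorem 2.** *If $n\ge24$ and $\eta\ge8/n$, no robot with one pebble can map all graphs, however many moves it makes.*

**Theorem 3.** *If $n\ge8$ and $\eta<1/2$, a robot with two pebbles that maps all graphs must be allowed at least $\frac16(1-2\eta)^{-\lfloor n/8\rfloor}$ moves.*

**Theorem 4.** *If $\eta=1/2$, finding the underlying digraph requires $\Omega(n)$ pebbles, however many moves the robot makes.*

The first two proofs use twisted rings. For $s\in\{2,3\}$ and $t\in\mathbb Z_s$, let $m=\lfloor n/s\rfloor$. The graph $G_{s,t}$ has vertex set $\mathbb Z_m\times\mathbb Z_s$, label set $\mathbb Z_s$, and edges
$$(i,z)\sigma=\big(i+1,\ z+\sigma+t\cdot[i=m-1]\big).$$
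We call $i$ the *level* and $z$ the *sheet*. A move from level $m-1$ to level $0$ *crosses the seam*.

A word of length $m$ is closed exactly when its letters sum to $-t$. So different twists $t$ give non-isomorphic graphs. The errors below add an independent random amount to the label. Choosing the last letter well then reaches any target within $m$ moves with probability at least $1/s$, so we may take $D=n$.

**Proof (of Theorem 2).** Let $\omega=e^{2\pi i/3}$ and $\varphi=2\pi/(3m)$. By continuity, there is an $\eta_0\in(0,1)$ for which $1-\eta_0+\eta_0\omega$ has argument $\varphi$. This number has modulus at most $1$, so its imaginary part satisfies $\eta_0\sqrt3/2\le\varphi$. Hence $\eta_0\le4\pi/(3\sqrt3\,m)\le8/n$.

In the first environment, the graph is $G_{3,-1}$, and an error adds $1$ to the label with probability $\eta_0$. In the second, the graph is $G_{3,1}$, and an error subtracts $1$ with probability $\eta_0$.

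A *lap* of $m$ moves changes the sheet by the sum of the requests plus a random term. Call this term $Y$ in the first environment. In the second it is distributed as $-Y$. Now
$$\mathbf E\,\omega^Y=\omega^{-1}(1-\eta_0+\eta_0\omega)^m$$
is real, so $\Pr[Y=1]=\Pr[Y=-1]$. The random term therefore has the same distribution in both environments.

A dropped pebble can be seen only after a whole number of laps, counted from the drop. It is seen exactly when the requests and the random terms of these laps sum to zero. The terms of different laps are independent. So the robot's observations have the same distribution in both environments, and it cannot succeed with probability $2/3$ in both. ∎

**Proof (of Theorem 3).** Use $G_{2,0}$ and $G_{2,1}$, with error probability exactly $\eta$. Generate the errors by *scrambling* each move with probability $2\eta$, which replaces its label by a uniformly random one. After each move, tell the robot whether the move was scrambled.

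Start at level $0$ on a random sheet. This loses nothing, since exchanging the sheets is an automorphism. Fix the robot's coins, and suppose that it makes $T$ moves. Its *record* consists of the scrambling pattern and its observations, and the record determines its actions.

Put $L=\lfloor m/4\rfloor=\lfloor n/8\rfloor$. A *carrying move* is one made while holding at least one pebble. Call a record *bad* if it has $L$ consecutive unscrambled moves, either among all moves or in the subsequence of carrying moves. The record is bad with probability at most $2T(1-2\eta)^L$.

We show that every other record has the same probability under both twists. This suffices. Success with probability $2/3$ under both twists requires total variation distance at least $1/3$, and hence $2T(1-2\eta)^L\ge1/3$.

Fix a record that is not bad. Its probability is a factor independent of $t$, times the number of sheet sequences $z_0,\dots,z_T$ consistent with it. Consistency imposes two kinds of condition.

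- An unscrambled move fixes $z_{k+1}-z_k$. The value depends on $t$ only if the move crosses the seam.
- An observation says whether $z_k=z_{k'}$, where a pebble has lain on the ground since time $k$ and $k'\equiv k\pmod m$.

Form a multigraph on the times $0,\dots,T$. It has a *move edge* $\{k,k+1\}$ for each unscrambled move. It has a *pebble edge* $\{k,k+m\}$ for each pebble that lies on level $k\bmod m$ from time $k$ to time $k+m$.

We seek a function $g$ from times to $\mathbb Z_2$ that changes across exactly those edges that are moves crossing the seam. Given such a $g$, the map $z\mapsto z+g$ is a bijection between the consistent sequences for the two twists.

The function $g$ exists unless some simple cycle contains an odd number of seam moves. Suppose that there is such a cycle. It winds around the ring, so it meets every level. Let $k_0$ and $k_1$ be its earliest and latest times.

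For each $k_0\le k<k_1$, the cycle has at least two edges joining times at most $k$ to later times. The move from $k$ to $k+1$ supplies one such edge only if it is unscrambled. Each pebble supplies at most one, and supplies none if it is being carried. As there are only two pebbles, every carrying move between $k_0$ and $k_1$ must be unscrambled. So there are fewer than $L$ carrying moves in this period.

During the period, each pebble therefore stays within $L$ consecutive levels. Since $m\ge4L$, some $L$ consecutive levels hold no pebble. The cycle meets these levels and has no pebble edge there. It must pass straight through them, using at least $L$ consecutive unscrambled moves. This makes the record bad, a contradiction. ∎

**Proof (of Theorem 4).** We use the theorem of Cai, Fürer and Immerman [7], in its uncolored form. For every $j$, there are non-isomorphic connected cubic graphs $X$ and $X'$ on $O(j)$ vertices that satisfy the same sentences of $j$-variable first-order logic with counting quantifiers. Against a robot with $k$ pebbles, take $j=2k+3$.

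Form a digraph $G(X)$ whose vertices are the ordered pairs $(u,v)$ of adjacent vertices of $X$. The two successors of $(u,v)$ are the pairs $(v,w)$ with $w\ne u$. Label these two edges arbitrarily, and let each request follow each edge with probability $1/2$.

This digraph is weakly connected, and all its indegrees and outdegrees are $2$. So it is strongly connected, and $D=O(n^2)$ by Section 2.

The digraph also determines $X$. Two pairs have a common successor exactly when they have the same second vertex. This recovers the vertices of $X$, and the successor relation recovers adjacency. Hence the underlying digraphs of $G(X)$ and $G(X')$ are not isomorphic. They have $O(k)$ vertices.

The positions of the robot and its pebbles form a tuple of $2k+2$ vertices of $X$, where a carried pebble shares the robot's position. The *type* of a tuple is the set of formulas of the logic that it satisfies. Since $X$ and $X'$ satisfy the same sentences, we can start the two runs at tuples of equal type. Equal types give equal observations, because observations are equalities between coordinates.

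A move chooses one of two vertices $w$ uniformly at random. Extend the tuple by $w$, using the one spare variable. The counting quantifiers ensure that, for each type, the number of choices of $w$ that produce it is the same in both graphs. So the two moves can be coupled to give extended tuples of equal type.

The new configuration is obtained by selecting and repeating coordinates of the extended tuple. The two types therefore remain equal. Thus the runs can be coupled forever with identical observations, and the robot cannot succeed with probability $2/3$ on both graphs. ∎

## 6 Conclusions and Future Work

Wrong moves do not prevent a robot from mapping an unlabeled directed graph exactly. At any constant error rate in $(0,1/2)$, three pebbles suffice in a number of moves polynomial in the size and the blind diameter, and two do not. At rates of order $\log n/n$, the highest at which every graph can be mapped in polynomial time, exactly two pebbles are needed. At rate $1/2$ the number becomes linear.

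**Future Research.** We have not located the first transition. One pebble suffices at rate $1/(16n^2)$ and fails at rate $8/n$, and we expect the threshold to be near the latter.

Our polynomials have high degree, and they depend on $1/\delta$ rather than on its logarithm. It would also be useful to know which classes of graphs, beyond those covered by Lemmas 1 and 7, admit tours that can be found without an NP oracle. Finally, we have assumed that the pebbles are distinguishable and that the error probabilities stay fixed over time. We do not know how the table changes if either assumption is dropped.
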